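\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Xh}{\widehat{\mathcal X}}
\newcommand{\Yh}{\widehat{\mathcal Y}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Diameter Surrogates for Set-based State Estimation:\\
Tighter Linear Programs and an Almost Polynomial Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pantazis and Chong learn state sets from noisy outputs with a linear program (LP) that replaces the state set diameter by a weighted sum of the half-widths of an output box. For an invertible $n\times n$ sensor matrix, this surrogate can be too large by a factor $\sqrt n$. We construct an LP surrogate with $O(n)$ inequalities that loses at most $2n^{1/6}$ and retains the probabilistic certificate. We then give explicit sensor matrices for which every LP or second-order cone surrogate of size $L\ge n$ loses a factor $\Omega(n^{c/\log\log L})$, where $c>0$ is an absolute constant. This bound is unconditional, and the program may depend arbitrarily on the sensor matrix. A known semidefinite bound, in contrast, loses at most $\sqrt{\pi/2}$.
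\end{abstract}

\section{Introduction}

Set-based estimators describe an unmeasured state by a set that contains it \cite{BR}. When the dynamics are unknown, such sets can be learned from trajectories and certified by scenario optimization \cite{DA,GC} or conformal methods \cite{Huang}. Pantazis and Chong \cite{PC} do this without state measurements. They learn boxes in the output space, pull them back through a known sensor matrix, and certify state inclusion together with a bound on the diameter. Their learning problem is an LP because the diameter is replaced by a linear upper bound. The same bound is the quantity that gets certified, so its conservatism passes directly into the guarantee. In this paper, we ask how much of that conservatism can be removed while the learning problem remains a small LP.

For an invertible sensor matrix and no noise, the state set is a parallelotope, and its squared diameter is the maximum of a positive semidefinite form over a box. Nesterov's semidefinite relaxation approximates this maximum within $\pi/2$ \cite{Nes}, and a better constant is NP-hard to achieve \cite{BRS}. Second-order cones have small polyhedral approximations \cite{BTN}, whereas general spectrahedra do not \cite{BFPS,Faw,SP}. Strong size lower bounds are also known for relaxations of constraint satisfaction problems \cite{KMR,BCR}, with recent exponential bounds in \cite{KL,BI}. Our question gives the LP more freedom. The quadratic form is fixed in advance, only the side lengths of the box vary, and the function to be approximated is a monotone norm of those lengths. To our knowledge, no superconstant lower bound was known for this function. We make three contributions.
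\begin{enumerate}
\item For every invertible $n\times n$ sensor matrix, we construct an LP surrogate of size $O(n)$ that is within a factor $2n^{1/6}$ of the parallelotope's size (Theorem~\ref{thm:upper}). The worst-case factor for the surrogate of \cite{PC} is $\sqrt n$. Their probabilistic certificate remains valid for the new program.
\item Our main result is that, for explicit invertible matrices, every LP or second-order cone surrogate of size $L\ge n$ loses a factor $\Omega(n^{c/\log\log L})$ (Theorem~\ref{thm:lower}). Programs of polynomial or quasi-polynomial size therefore lose $n^{\Omega(1/\log\log n)}$, although a small semidefinite program loses only a constant. For suitable systems, this loss appears in the certified diameter thresholds.
\item With redundant sensors and $n_x$ states, we measure tightness against the zonotope that encloses the state set. A surrogate that reads at most $n_x^2$ weighted sums of the half-widths then loses $O(n_x^{1/4})$. Among surrogates that read polynomially many sums in $n_x$, this is optimal up to logarithmic factors, as an example with $2^{n_x}$ sensors shows (Theorem~\ref{thm:sketch}).
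\end{enumerate}

\emph{Notation}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\oplus$ for the Minkowski sum, and $B^{\otimes p}$ for a Kronecker power. Absolute values and inequalities of vectors are componentwise, and $[m]:=\{1,\dots,m\}$. For a sign vector $z$, we put $z_S:=\prod_{i\in S}z_i$ and write $z|_S$ for its restriction to $S$. On finite sets, $\E$, $\Pp$ and the function norms $\|\cdot\|_q$ refer to the uniform distribution unless another one is indicated.

\section{Problem Formulation}

We work in the setting of \cite{PC}. The system is
\[
x(k+1)=f(x(k),u(k),w(k)),\qquad y(k)=Cx(k)+v(k),
\]
on the horizon $\mathcal T=\{0,\dots,T\}$, with state $x(k)\in\mathcal X\subseteq\R^{n_x}$ and output $y(k)\in\R^{n_y}$. The map $f$ is unknown. The data are $N$ independent and identically distributed input-output trajectories $(u^{(j)},y^{(j)})$.

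\begin{assumption}\label{ass:rank}
The sensor matrix $C$ is known and has rank $n_x$. \hfill$\square$
\end{assumption}

Assumption~\ref{ass:rank} is in force throughout. The output set $\Yh_k(u;\theta)$ is a box with center $c_k(u;\theta)$ and half-widths $a_k(u;\theta)\ge0$. Both are linear in a parameter $\theta$ that ranges over a polyhedral cone $\Theta$. Given a nonempty compact noise set $\mathcal V_k$, the estimated state set is
\[
\Xh_k(u;\theta):=\{x\in\mathcal X: Cx\in\Yh_k(u;\theta)\oplus(-\mathcal V_k)\}.
\]
For a penalty $\rho>0$ and a function $s:\R^{n_y}_{\ge0}\to\R$, consider the scenario program
\begin{equation}\label{eq:program}
\left\{
\begin{aligned}
\min_{\theta\in\Theta,\ \tau\ge0,\ \xi\ge0}\quad&\sum_{k\in\mathcal T}\tau_k+\rho\sum_{j=1}^N\xi_j\\
\text{subject to}\quad&|y^{(j)}(k)-c_k(u^{(j)};\theta)|\le a_k(u^{(j)};\theta)+\xi_j\mathbf 1,\\
&2s\bigl(a_k(u^{(j)};\theta)\bigr)\le\tau_k,\qquad j\in[N],\ k\in\mathcal T.
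\end{aligned}\right.
\end{equation}
Let $G:=(C^\top C)^{-1}C^\top$ have columns $g_i$, and put $\omega_i:=\|g_i\|$ and $b_{v,k}:=\diam(G\mathcal V_k)$. The program of \cite{PC} is \eqref{eq:program} with $s_{\rm lin}(a):=\sum_i\omega_ia_i$, and the diameter threshold that it certifies is $\tau_k^\star+b_{v,k}$. Our problem is to choose $s$ as tight as possible.

\section{Characterizing the Diameter of the Estimated State Sets}

For a matrix $G$ with columns $g_i$ and for $a\ge0$, define the radius
\begin{equation}\label{eq:radius}
R_G(a):=\max_{|w|\le a}\|Gw\|=\max_{\|x\|\le1}\sum_ia_i|g_i^\top x|.
\end{equation}
We write $R$ for $R_G$ when $G$ is the pseudoinverse of $C$.

\begin{proposition}\label{prop:diam}
If $\Xh_k$ is nonempty, then $\diam\Xh_k\le2R(a_k)+b_{v,k}$. If $n_y=n_x$ and $\mathcal X=\R^{n_x}$, then also $\diam\Xh_k\ge\max\{2R(a_k),b_{v,k}\}$.
\end{proposition}
\begin{proof}
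Since $GC=I$, we have $\Xh_k\subseteq G\Yh_k\oplus(-G\mathcal V_k)$, with equality in the second case. The zonotope $G\Yh_k$ has diameter $2R(a_k)$. The diameter of a Minkowski sum lies between the maximum and the sum of the two diameters.
\end{proof}

For square $C$ and $\mathcal X=\R^{n_x}$, the quantity $2R$ is thus the exact diameter when $\mathcal V_k=\{0\}$. With redundant sensors it is the diameter of the enclosing zonotope. The exact diameter is then not a useful benchmark for convex bounds. For $C=(1,1)^\top$ and a centered box it equals $2\min\{a_1,a_2\}$, and no convex upper bound is within a finite factor of this function.

\begin{definition}\label{def:surrogate}
A \emph{surrogate} is a function $s:\R^{n_y}_{\ge0}\to\R$ with $s\ge R$. Its \emph{gap} is the infimum of all $\gamma$ with $s\le\gamma R$. It is an \emph{LP surrogate of size $L$} if its epigraph is a coordinate projection of a set described by $a\ge0$, any number of linear equations, and at most $L$ linear inequalities. It is an \emph{SOCP surrogate of size $L$} if three-dimensional second-order cone constraints are also allowed among these $L$ constraints. \hfill$\square$
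\end{definition}

The coefficients may depend on $C$ in any way, and need not be efficiently computable. A second-order cone of dimension $d$ can be written with at most $d$ three-dimensional ones \cite{BTN}.

Two benchmarks frame the question. For $C=I_n$, every linear surrogate has $s(\mathbf 1)=\sum_is(e_i)\ge n$, whereas $R(\mathbf 1)=\sqrt n$. Its gap is therefore at least $\sqrt n$. At the other end, consider
\[
s_{\rm sdp}(a):=\min_{\tau,\mu}\Bigl\{\tau:\ \sum_i\mu_i\le\tau,\
\begin{pmatrix}\diag\mu&\diag(a)G^\top\\G\diag(a)&\tau I\end{pmatrix}\succeq0\Bigr\}.
\]
Its square equals $\min\{\sum_i\mu_i:\diag\mu\succeq A\}$ with $A=\diag(a)G^\top G\diag(a)$. By \cite{Nes}, for $A\succeq0$ this minimum lies between $\max_{|w|\le\mathbf 1}w^\top Aw$ and $\pi/2$ times that value. Hence $s_{\rm sdp}$ is a surrogate with gap at most $\sqrt{\pi/2}$.

We now improve on the linear surrogate, starting from two lower bounds on the radius.

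\begin{lemma}\label{lem:avg}
For all matrices $G$ and $X$ of compatible sizes and all $a\ge0$,
\[
\sum_i a_i^2\|g_i\|^2\le R_G(a)^2,\qquad \sum_ia_i\|Xg_i\|\le\sqrt{\pi/2}\,\|X\|_F\,R_G(a).
\]
\end{lemma}
\begin{proof}
The first sum is the mean of $\|Gw\|^2$ over the vertices of the box $|w|\le a$. For the second, let $\zeta$ be standard Gaussian. By \eqref{eq:radius}, $\sum_ia_i|g_i^\top X^\top\zeta|\le R_G(a)\|X^\top\zeta\|$. Take expectations, using $\E|g_i^\top X^\top\zeta|=\sqrt{2/\pi}\,\|Xg_i\|$ and $\E\|X^\top\zeta\|\le\|X\|_F$.
\end{proof}

The first inequality shows that $s_{\rm lin}$ has gap at most $\sqrt{n_y}$. The second lets us use the directions of the columns as well as their lengths.

\begin{proposition}\label{prop:frob}
Let $G$ have rank at most $d\ge1$, and let $M(a):=\sum_{g_i\ne0}a_ig_ig_i^\top/\|g_i\|$. Then
\[
F_{G,d}(a):=\tfrac12\bigl(d^{-1/4}\tr M(a)+d^{1/4}\|M(a)\|_F\bigr)
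\quad\text{satisfies}\quad R_G\le F_{G,d}\le\sqrt{\pi/2}\,d^{1/4}R_G .
\]
\end{proposition}
\begin{proof}
For $\|x\|\le1$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_ia_i|g_i^\top x|\Bigr)^2\le\tr M\cdot x^\top Mx\le\tr M\cdot\|M\|_F\le F_{G,d}^2 .
\]
Lemma~\ref{lem:avg}, with $X$ the projector onto the range of $G$, gives $\tr M\le\sqrt{\pi d/2}\,R_G$. With $X=M$ it gives $\|M\|_F^2\le\sum_ia_i\|Mg_i\|\le\sqrt{\pi/2}\,\|M\|_FR_G$. Substituting these two bounds proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Every $C$ satisfying Assumption~\ref{ass:rank} has an LP surrogate of size $O(\min\{n_y,n_x^2\})$ with gap at most $2\min\{n_x^{1/4},n_y^{1/6}\}$.
\end{theorem}
\begin{proof}
Let $\widehat G$ be $G$ with its nonzero columns scaled to unit length. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\widehat G\widehat G^\top$, with $\lambda_{n_x+1}:=0$. Their sum is at most $n_y$, so $\lambda_{d+1}\le n_y/(d+1)$. For $0\le d\le n_x$, let $\Pi$ project onto $d$ leading eigenvectors, and define
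\begin{equation}\label{eq:sd}
s_d(a):=\Bigl(F_{\Pi G,d}(a)^2+\lambda_{d+1}\sum_i\omega_i^2a_i^2\Bigr)^{1/2},
\end{equation}
where the first term is absent if $d=0$. For $|w|\le a$ we have $\|(I-\Pi)Gw\|^2\le\lambda_{d+1}\sum_i\omega_i^2a_i^2$. Also $R_{\Pi G}\le R$. Proposition~\ref{prop:frob} and Lemma~\ref{lem:avg} therefore give
\[
R^2\le s_d^2\le\bigl(\tfrac\pi2\sqrt d+\lambda_{d+1}\bigr)R^2 .
\]
With $d=\min\{n_x,\lfloor n_y^{2/3}\rfloor\}$, the gap is at most $\sqrt{1+\pi/2}\,\min\{n_x^{1/4},n_y^{1/6}\}$.

Formula \eqref{eq:sd} consists of two nested Euclidean norms. The inner one acts on a linear image of $a$ of dimension at most $\min\{n_y,n_x^2\}$. The outer one acts on $n_y+1$ coordinates and is needed only if $d<n_x$, in which case $n_y\le n_x^2$. By \cite{BTN}, for each $r$ there is a polyhedral cone with $O(r)$ inequalities whose projection lies between $\{(y,\tau)\in\R^{r+1}:1.1\|y\|\le\tau\}$ and $\{(y,\tau):\|y\|\le\tau\}$. Using it for both norms increases the gap by a factor of at most $1.21$, and $1.21\sqrt{1+\pi/2}<2$.
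\end{proof}

\section{Lower Bounds for Diameter Surrogates}

We first describe the sensor matrices. Let $B_m$ be the matrix whose $m(m-1)$ columns are the vectors $e_i\pm e_j\in\R^m$, $i<j$. Define
\begin{equation}\label{eq:block}
C_{m,p}:=\bigl(I+(B_m^\top B_m)^{\otimes p}\bigr)^{-1/2},
\qquad\text{so that}\quad\|C_{m,p}^{-1}w\|^2=\|w\|^2+\|B_m^{\otimes p}w\|^2 .
\end{equation}
For $2\le m\le n^{1/4}$, put $p(m):=\lfloor\log n/(4\log m)\rfloor$. Each $C_{m,p(m)}$ has order at most $\sqrt n$. Let $C^{(n)}\in\R^{n\times n}$ be the block diagonal matrix with these blocks, completed by an identity block.

A signed graph on $m$ vertices selects columns of $B_m$, and hence a box. We use a graph whose spectrum forces a small radius, although it looks locally as if most edge signs could be matched by vertex signs. We show that a small LP cannot certify the small radius for all relabelings of this graph. This yields a constant factor, which the Kronecker power raises to the $p$-th power. In this section, $u$ and $v$ denote vertices.

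\subsection{A locally consistent signed graph}

The next lemma is a variant of the construction of Charikar, Makarychev and Makarychev \cite{CMM}. Our proof uses the Ihara--Bass identity for non-backtracking walks, in the spirit of \cite{HKM}. We need two published facts. For $\Delta,g\ge3$, there is a simple $\Delta$-regular graph of girth at least $g$ on at most $\Delta^g$ vertices \cite{ES}. Every $\Delta$-regular graph has edge signs for which the largest eigenvalue of the signed adjacency matrix is at most $2\sqrt{\Delta-1}$ \cite{MSS}.

Fix a large integer $t$, and put $\eta:=0.99$ and $h:=\lceil400\log t\rceil$, so that $\eta^h\le t^{-4}$. Take a signed $256$-regular graph of girth greater than $2h$, with largest eigenvalue at most $32$, on $m_0\le256^{2h+1}$ vertices. Let $H=(V,E,\sigma)$ be a disjoint union of copies of it with
\[
m:=|V|=(tm_0)^{100}=t^{O(1)},\qquad|E|=128m .
\]

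\begin{lemma}\label{lem:local}
For all large $t$, there are distributions $\mu_U$ on $\{\pm1\}^U$, for $U\subseteq V$ with $|U|\le t$, with the following properties. (i) If $U'\subseteq U$, then $\mu_{U'}$ is a marginal of $\mu_U$. (ii) Under $\mu_U$, the restrictions of $z$ to different copies are independent, and each is symmetric under negation. (iii) Every edge $uv$ satisfies $\E_{\mu_{\{u,v\}}}[\sigma_{uv}z_uz_v]\ge0.8$.
\end{lemma}
\begin{proof}
By the girth condition, two vertices are joined by at most one non-backtracking walk of length at most $h$. If this walk exists and has length $\ell\ge0$, let $K_{uv}$ be $\eta^\ell$ times the product of its signs. Otherwise let $K_{uv}:=0$. We claim that $K_U+I/100\succeq0$ for every principal submatrix $K_U$ with $|U|\le t$.

Let $J$ be the subgraph formed by $U$ and these short walks between vertices of $U$. It has at most $t^2h$ vertices. Let $Q$ be its degree matrix, and let $(A_\ell)_{uv}$ be the signed count of its non-backtracking walks of length $\ell$ from $u$ to $v$. If $jh<\ell\le(j+1)h$, such a walk is determined by its positions at times $h,2h,\dots,jh$. Hence $|(A_\ell)_{uv}|\le(t^2h)^j$, and for large $t$,
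\begin{equation}\label{eq:tail}
\sum_{\ell>h}\eta^\ell|(A_\ell)_{uv}|\le100\sum_{j\ge1}(t^2h\,\eta^h)^j\le\frac1{100t}.
\end{equation}
Thus $\Sigma(x):=\sum_{\ell\ge0}x^\ell A_\ell$ is symmetric and continuous on $[0,\eta]$. Appending one edge to a walk gives $A_1^2=A_2+Q$, and $A_\ell A_1=A_{\ell+1}+A_{\ell-1}(Q-I)$ for $\ell\ge2$. Therefore
\[
\Sigma(x)\bigl(I-xA_1+x^2(Q-I)\bigr)=(1-x^2)I .
\]
So $\Sigma(x)$ is invertible on $[0,\eta]$, and $\Sigma(0)=I$ implies $\Sigma(\eta)\succ0$. On $U\times U$, the terms of $\Sigma(\eta)$ with $\ell\le h$ sum to $K_U$. By \eqref{eq:tail}, the others sum to a matrix of norm at most $1/100$. This proves the claim.

Let $\mu_U$ be the law of the signs of a centered Gaussian vector with covariance $K_U+I/100$. Properties (i) and (ii) are immediate. The expectation in (iii) equals $\frac2\pi\arcsin\frac{99}{101}>0.8$.
\end{proof}

Put $\mu(S):=\E_{\mu_S}z_S$, and define on $\{\pm1\}^V$ the signed density
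\[
\Psi(z):=\sum_{|S|\le t}\mu(S)z_S .
\]
By (i), $\E[\Psi\varphi]=\E_{\mu_U}\varphi$ whenever $\varphi$ depends only on $z|_U$ with $|U|\le t$. In particular $\E\Psi=1$. By (ii), $\mu(S)=0$ unless $S$ meets every copy in an even number of vertices. There are at most $\sum_{j\le t/2}(mm_0)^j\le2m^{0.505t}$ such sets. For large $t$, it follows that
\begin{equation}\label{eq:norms}
\|\Psi\|_2\le m^{0.26t},\qquad\|\Psi\|_\infty\le m^t .
\end{equation}

\subsection{Near positivity on product functions}

Let $\Omega$ be the set of relabelings $\alpha=(\pi,\varepsilon)$, where $\pi:V\to[m]$ is a bijection and $\varepsilon\in\{\pm1\}^V$. For $\alpha\in\Omega$ and $b\in\{\pm1\}^m$, define $z=z(\alpha,b)$ by $z_u:=\varepsilon_ub_{\pi(u)}$. For each fixed $\alpha$, a uniform $b$ gives a uniform $z$.

The lifting theorem of \cite{KMR} places the hard instance on a small fraction of the variables. That would not suffice here, because the unit vector $b/\sqrt m$ would then have little of its norm on the instance. We therefore prove an estimate for bijections. It adapts the blockwise-dense decomposition of \cite{GLMWZ,KMR}. Related decompositions appear for random instances in \cite{BCR} and for permutations in \cite{KZ}.

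\begin{lemma}\label{lem:rect}
For all large $t$ and all functions $A:\Omega\to[0,1]$ and $B:\{\pm1\}^m\to[0,1]$,
\[
\E_{\alpha,b}\bigl[A(\alpha)B(b)\Psi(z(\alpha,b))\bigr]\ge-16^{-t}.
\]
\end{lemma}
\begin{proof}
The expression is bilinear, so we may assume that $A$ and $B$ are indicators of sets $\mathcal A$ and $\mathcal B$.

\emph{Step 1: partitioning $\mathcal A$.} Start with $\mathcal R=\mathcal A$ and repeat the following while $\Pp(\mathcal R)\ge m^{-0.28t}$. Choose a largest set $F\subseteq V$ for which some value of $\alpha|_F$ has conditional probability at least $m^{-0.6|F|}$ in $\mathcal R$. The empty set qualifies, so $F$ exists. Remove from $\mathcal R$ the piece $\mathcal P$ on which $\alpha|_F$ takes that value.

By maximality, for $S\subseteq V\setminus F$, every value of $\alpha|_S$ has conditional probability at most $m^{-0.6|S|}$ in $\mathcal P$. Summing over the signs gives
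\begin{equation}\label{eq:spread}
\Pp(\pi|_S=\pi_0\mid\mathcal P)\le(2m^{-0.6})^{|S|}\qquad\text{for every }\pi_0:S\to[m].
\end{equation}
Since $m(m-1)\cdots(m-|F|+1)\ge(m/e)^{|F|}$, we also have
\[
m^{-0.6|F|-0.28t}\le\Pp(\mathcal P)\le(e/m)^{|F|}\le m^{-0.99|F|}.
\]
Hence $|F|\le3t/4$ and $\Pp(\mathcal P)\ge m^{-t}$. By \eqref{eq:norms}, the final remainder $\mathcal R$ contributes at least $-m^{-0.28t}\|\Psi\|_2\ge-m^{-0.02t}$ to the expectation.

\emph{Step 2: partitioning $\mathcal B$.} For each piece $\mathcal P$, split $\mathcal B$ into at most $2^t$ parts according to $b|_{\pi(F)}$. The parts of probability below $m^{-2t}$ contribute at least $-2^tm^{-2t}\|\Psi\|_\infty\ge-(2/m)^t$, summed over all pieces. Fix one of the other parts, $\mathcal Q$. On $\mathcal P\times\mathcal Q$, the restriction $z|_F$ is a constant vector $z^0$, and
\[
\Psi(z)=\sum_{S\subseteq V\setminus F}\psi(S)z_S,\qquad
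\psi(S):=\sum_{S'\subseteq F,\ |S'|+|S|\le t}\mu(S'\cup S)\,z^0_{S'} .
\]
We always have $|\psi(S)|\le2^t$. If $|S|\le t/4$, then every $S'\subseteq F$ occurs in the sum, so
\begin{equation}\label{eq:dominate}
\psi(S)=2^{|F|}\,\E_{\mu_{F\cup S}}\bigl[\mathbf 1_{\{z|_F=z^0\}}z_S\bigr],\qquad|\psi(S)|\le\psi(\emptyset).
\end{equation}
Call $S\subseteq V\setminus F$ \emph{clustered} if each of its vertices shares a copy with another vertex of $S\cup F$. By Lemma~\ref{lem:local}(ii), $\psi(S)=0$ unless $S$ is clustered and $|S|\le t$.

\emph{Step 3: a fixed set is rarely clustered.} Let $1\le j\le t$, and consider an ordered list of the $j$ vertices of a clustered set. Call an entry fresh if its copy contains no vertex of $F$ and no earlier entry. Each fresh entry has a later entry in its copy, so at most $j/2$ entries are fresh. A fresh entry has at most $m$ possible values, and any other entry has at most $2tm_0$. There are thus at most $2^jm^{j/2}(2tm_0)^j$ lists. By \eqref{eq:spread} and $tm_0=m^{0.01}$, every $I\subseteq[m]$ with $|I|=j$ satisfies
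\begin{equation}\label{eq:cluster}
\Pp\bigl(\pi^{-1}(I)\text{ is a clustered subset of }V\setminus F\mid\mathcal P\bigr)\le(8m^{-0.09})^j .
\end{equation}

\emph{Step 4: bounding each degree.} Hypercontractivity states that $\|\varphi\|_q\le(q-1)^{j/2}\|\varphi\|_2$ for $q\ge2$ and polynomials $\varphi$ of degree $j$ on the cube \cite[Theorem~9.21]{OD}. Let $\mathcal D$ be a nonempty subset of a cube, and apply this to $\varphi(b)=\sum_{|I|=j}\E[b_I\mid\mathcal D]\,b_I$. Since $\|\varphi\|_2^2=\E[\varphi\mid\mathcal D]\le\Pp(\mathcal D)^{-1/q}\|\varphi\|_q$, we obtain
\begin{equation}\label{eq:level}
\sum_{|I|=j}\E[b_I\mid\mathcal D]^2\le q^j\,\Pp(\mathcal D)^{-2/q}.
\end{equation}
Take $q:=4t\log_2m$, and put $Y(I):=\E[b_I\mid\mathcal Q]$ and $X_\pi(S):=\E[\varepsilon_S\mid\pi,\mathcal P]$. Then \eqref{eq:level} gives $\sum_{|I|=j}Y(I)^2\le2q^j$. Let $p_\pi$ be the fraction of sign vectors $\varepsilon$ with $(\pi,\varepsilon)\in\mathcal P$. We have $\E[1/p_\pi\mid\mathcal P]\le1/\Pp(\mathcal P)\le m^t$. By \eqref{eq:level} and Jensen's inequality,
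\[
\E\Bigl[\sum_{|S|=j}X_\pi(S)^2\Bigm|\mathcal P\Bigr]\le q^j\,\E[1/p_\pi\mid\mathcal P]^{2/q}\le2q^j .
\]
The terms of degree $j$ contribute $\E[\sum_{|S|=j}\psi(S)X_\pi(S)Y(\pi(S))\mid\mathcal P]$ to the mean of $\Psi$ on $\mathcal P\times\mathcal Q$, and only clustered sets occur. By the Cauchy--Schwarz inequality and \eqref{eq:cluster}, this has absolute value at most
\[
\max_{|S|=j}|\psi(S)|\cdot(2q^j)^{1/2}\bigl(2q^j(8m^{-0.09})^j\bigr)^{1/2}\le2m^{-0.03j}\max_{|S|=j}|\psi(S)| .
\]
The last inequality holds for large $t$ because $t\le m^{0.01}$.

By \eqref{eq:dominate}, the degrees $1\le j\le t/4$ together contribute at most $\psi(\emptyset)$ in absolute value, so the constant term absorbs them. The higher degrees contribute at least $-2^{t+2}m^{-0.0075t}$. The sets $\mathcal P\times\mathcal Q$ are disjoint, so the whole expectation is at least
\[
-m^{-0.02t}-(2/m)^t-2^{t+2}m^{-0.0075t}.
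\]
Since $m\ge t^{100}$, this exceeds $-16^{-t}$ for large $t$.
\end{proof}

\subsection{Linear and second-order cone surrogates}

We combine Lemma~\ref{lem:rect} with the factorization argument of Yannakakis \cite{Yan}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for all $L\ge n\ge n_0$. For every LP or SOCP surrogate $s$ of size $L$ for the invertible sensor matrix $C^{(n)}$, there is a nonzero $a\ge0$ with
\[
s(a)\ge\tfrac15\,n^{c/\log\log L}\,R(a).
\]
\end{theorem}
\begin{proof}
Let $t:=\lceil\log_2L\rceil$, take $H$ and $m$ as above, and put $p:=\lfloor\log n/(4\log m)\rfloor\le t/2$. Since $\log m=O(\log\log L)$, we have $1.2^p/4\ge\frac15n^{c/\log\log L}$ for a suitable $c$. It suffices to find $a\ne0$ with $s(a)\ge1.2^pR(a)/4$. This is trivial if $p=0$. Otherwise $C_{m,p}$ is a block of $C^{(n)}$. Suppose that no such $a$ exists.

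\emph{Boxes with a small radius.} Given $\alpha\in\Omega$, each edge $uv$ selects the column of $B_m$ that equals $e_{\pi(u)}+\sigma_{uv}\varepsilon_u\varepsilon_ve_{\pi(v)}$ up to sign. Let $B_\alpha$ be the submatrix of selected columns. Then $B_\alpha B_\alpha^\top-256I$ is similar to the signed adjacency matrix of $H$, so $\|B_\alpha\|^2\le288$. Let $a_\alpha\in\{0,1\}^n$ indicate the $p$-tuples of selected columns within the block $C_{m,p}$. By \eqref{eq:block},
\[
R(a_\alpha)^2\le(1+288^p)(128m)^p\le2\,(192\sqrt m)^{2p}.
\]
Put $Z:=1.2\cdot192\sqrt m=1.8\cdot128\sqrt m$. Our supposition gives $s(a_\alpha)\le\tau_0:=\frac{\sqrt2}4Z^p$ for every $\alpha$.

\emph{Valid inequalities.} For $b\in\{\pm1\}^m$, let $x_b:=(b/\sqrt m)^{\otimes p}$, which is a unit vector. Define $\ell_b(a):=\sum_ia_i|\beta_i^\top x_b|$, where $i$ runs over the block and $\beta_i$ is the $i$-th column of $B_m^{\otimes p}$. By \eqref{eq:radius} and \eqref{eq:block}, $\ell_b(a)\le R(a)\le s(a)$ for all $a\ge0$. The column selected by $uv$ has an inner product with $b$ of absolute value $1+\sigma_{uv}z_uz_v$, where $z=z(\alpha,b)$. Hence
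\[
\ell_b(a_\alpha)=Z^pW(z)^p,\qquad W(z):=\frac1{1.8|E|}\sum_{uv\in E}(1+\sigma_{uv}z_uz_v).
\]
The function $W^p$ is an average, over $p$-tuples of edges, of nonnegative functions of at most $t$ variables. Each has a nonnegative pairing with $\Psi$. By Lemma~\ref{lem:local}, the pairing is at least $1$ when the edges lie in distinct copies. That holds for a fraction at least $1-p^2m_0/m\ge1/2$ of the tuples. The normalized slack $\Phi(\alpha,b):=(\tau_0-\ell_b(a_\alpha))/Z^p$ therefore satisfies
\begin{equation}\label{eq:negative}
0\le\Phi\le1,\qquad\E[\Phi\,\Psi(z)]\le\tfrac{\sqrt2}4-\tfrac12<-\tfrac17 .
\end{equation}

\emph{LP surrogates.} Each point $(a_\alpha,\tau_0)$ lifts to the polyhedron that represents $s$. The function $\tau-\ell_b(a)$ is nonnegative on that polyhedron. By Farkas' lemma, it agrees there with a nonnegative combination of the constant $1$ and the slacks of the at most $L+n$ inequalities. Evaluating at the lifted points gives
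\[
\Phi(\alpha,b)=\sum_{i=1}^{L+n+1}A_i(\alpha)B_i(b),\qquad A_i,B_i\ge0 .
\]
Each product is at most $1$, so its factors can be rescaled to take values in $[0,1]$. Lemma~\ref{lem:rect} then gives $\E[\Phi\,\Psi(z)]\ge-3\cdot2^t\cdot16^{-t}$, which contradicts \eqref{eq:negative} for large $t$.

\emph{SOCP surrogates.} Write every inequality as a $2\times2$ linear matrix inequality. Restrict to the affine hull of the feasible set, and compress each matrix to its range at a relative interior point. The resulting system is strictly feasible. As in \cite{GPT}, semidefinite duality writes $\Phi$ as a sum of $L+n+1$ terms $\tr(A(\alpha)B(b))\in[0,1]$ with positive semidefinite $2\times2$ factors.

Fix one term and put $\bar A:=\E A(\alpha)$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$, with the inverse taken on the range of $\bar A$, and replace $B$ by $\bar A^{1/2}B\bar A^{1/2}$. Compare the rescaling in \cite{BDP}. The term is unchanged, and now $\tr B\le1$ and $\tr A\le2|\Omega|$.

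Identify the positive semidefinite matrices of trace one with the unit disc, so that $\tr(AB)=\frac12\tr A\,\tr B\,(1+x^\top y)$ for points $x=x(\alpha)$ and $y=y(b)$ of the disc. By \cite{BTN}, some polygon between the disc and its dilation by $1+2\delta$ is a projection of a polyhedron with $O(\log(1/\delta))$ inequalities. The inequality $1+2\delta+x^\top y\ge0$ is valid for $x$ in this polygon. By Farkas' lemma, $\tr(AB)+\delta\tr A\,\tr B$ is a sum of $O(\log(1/\delta))$ nonnegative product functions.

Take $1/\delta=2|\Omega|(16m)^t$. There are then $O(m\log m)$ products, each at most $2$. By \eqref{eq:norms}, the added term $\delta\tr A\,\tr B$ changes the pairing with $\Psi$ by at most $16^{-t}$. Summing over all terms, Lemma~\ref{lem:rect} gives $\E[\Phi\,\Psi(z)]\ge-O(m\log m)\,8^{-t}$. Since $m=t^{O(1)}$, this again contradicts \eqref{eq:negative}.
\end{proof}

Theorem~\ref{thm:lower} shows that a polylogarithmic gap requires size $\exp(n^{\Omega(1/\log\log n)})$. The constant gap of $s_{\rm sdp}$ needs only one matrix inequality of order $2n$.

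\subsection{Redundant sensors and few weighted sums}

The surrogate $s_{\rm lin}$ reads one weighted sum of the half-widths, however many sensors there are. The surrogate $F_{G,n_x}$ reads the entries of $M(a)$, which are at most $n_x^2$ sums, and has gap $O(n_x^{1/4})$. We show that no processing of polynomially many sums improves this exponent. The reduction to a univariate polynomial follows an idea of Razborov \cite{Raz}.

\begin{theorem}\label{thm:sketch}
There is an absolute constant $c'>0$ with the following property. For every $n_x\ge2$, there is a sensor matrix of rank $n_x$ with $n_y=2^{n_x}$ rows for which every surrogate that depends on $a$ only through $L\ge1$ linear forms has gap at least $c'n_x^{1/4}/\log^3(Ln_x)$.
\end{theorem}
\begin{proof}
Write $d=n_x$. Let the rows of $C$ be all $w\in\{\pm1\}^d$, with a common scaling such that $G$ has columns $w/\sqrt d$. View $a$ as a measure on the cube. Then $R(a)$ is at most the total mass of $a$, and the uniform distribution $\nu$ has $R(\nu)\le d^{-1/2}$. Let $s$ have gap $\gamma<\infty$, and let $\mathcal L$ be the span of its linear forms, viewed as functions of $w$.

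For $x\in\{\pm1\}^d$ and $|r|\le1/2$, let $\nu_{x,r}$ be the product distribution on the cube with mean $rx$. Put
\[
a_x:=\nu+d^{-1/2}\int_{-1/2}^{1/2}\nu_{x,r}\,dr,\qquad\text{so that}\quad R(a_x)\le2d^{-1/2}.
\]
Every $a\ge0$ that agrees with $a_x$ on $\mathcal L$ satisfies $\sum_wa_w|w^\top x|/d\le R(a)\le s(a)=s(a_x)\le2\gamma d^{-1/2}$. By LP duality, there is $U_x\in\mathcal L$ with
\[
U_x(w)\ge|w^\top x|/d\quad\text{for all }w,\qquad\int U_x\,da_x\le2\gamma d^{-1/2}.
\]
In particular $\|U_x\|_1\le2\gamma d^{-1/2}$. By Auerbach's lemma, $\mathcal L$ has a basis $(\varphi_i)$ with $\|\varphi_i\|_1=1$ in which the expansion $U_x=\sum_i\kappa_i(x)\varphi_i$ has $|\kappa_i(x)|\le\|U_x\|_1$. The set $\mathcal G:=\{w:\sum_i|\varphi_i(w)|\le L\sqrt d\}$ has probability at least $1-d^{-1/2}$. Define the polynomial
\[
P(r):=\E_x\int U_x\mathbf 1_{\mathcal G}\,d\nu_{x,r}.
\]
When $x$ is uniform, $w$ is uniform too, and $\E[w^\top x/d]=r$. Hence, on $[-\frac12,\frac12]$,
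\[
P(r)\ge\max\{0,|r|-d^{-1/2}\},\qquad P(0)\le2\gamma d^{-1/2},\qquad\int_{-1/2}^{1/2}P(r)\,dr\le2\gamma .
\]
Fourier expansion gives $P(r)=\sum_i\sum_Sr^{|S|}\,\widehat{\kappa_i}(S)\,\widehat{\varphi_i\mathbf 1_{\mathcal G}}(S)$. The absolute values of the coefficients of $P$ therefore sum to at most $\sum_i\|\kappa_i\|_2\|\varphi_i\mathbf 1_{\mathcal G}\|_2\le2\gamma L^{3/2}$.

Let $P_j$ be the truncation of $P$ at degree $j:=\lceil2\log_2(Ld)\rceil$. On $[-\frac12,\frac12]$ we have $|P-P_j|\le2\gamma/d^2$, so $\int|P_j|\le4\gamma$. Markov's inequality for derivatives states that $\max|Q'|\le2j^2\max|Q|$ on this interval for polynomials $Q$ of degree at most $j$. It gives first $\max|P_j|=O(j^2\gamma)$ and then $\max|P_j''|=O(j^6\gamma)$. For $0\le r\le1/2$, Taylor's formula yields
\[
2r-2d^{-1/2}\le P(r)+P(-r)\le4\gamma d^{-1/2}+8\gamma d^{-2}+O(j^6\gamma r^2).
\]
Take $r=d^{-1/4}j^{-3}$. Since $\gamma\ge1$, we get $r=O(\gamma d^{-1/2})$, that is, $\gamma=\Omega(d^{1/4}/j^3)$.
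\end{proof}

\section{Probabilistic Certificates with General Surrogates}

We return to program \eqref{eq:program} and write $J(s)$ for its optimal value. For an LP surrogate, select the optimizer $(\theta^\star,\tau^\star,\xi^\star)$ of least norm. Its complexity $q_N$ is the least size of a subsample that contains every trajectory violating output inclusion and reproduces $(\theta^\star,\tau^\star)$. For $q<N$, let $1-\overline\epsilon_N(q,\beta)$ be the root in $(0,1)$ of
\[
\binom Nqx^{N-q}=\frac\beta N\sum_{i=q}^{N-1}\binom iqx^{i-q},
\]
and put $\overline\epsilon_N(N,\beta):=1$. Suppose that, with confidence $1-\beta_v$, a new noise trajectory leaves the sets $\mathcal V_k$ with probability at most $\epsilon_v$.

\begin{corollary}\label{cor:upper}
Let $s$ be an LP surrogate with gap $\gamma<\infty$. Then $J(R)\le J(s)\le\gamma J(R)$. Suppose also that Assumptions~1--5 of \cite{PC} hold and that the solution of \eqref{eq:program} is a Borel function of the data for every sample size. Then, for $\beta_y\in(0,1-\beta_v)$, with confidence $1-\beta_y-\beta_v$ a new trajectory satisfies
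\[
\Pp\bigl\{\exists k:\ x(k)\notin\Xh_k(u;\theta^\star)\ \text{ or }\ \diam\Xh_k(u;\theta^\star)>\tau_k^\star+b_{v,k}\bigr\}\le\overline\epsilon_N(q_N,\beta_y)+\epsilon_v .
\]
\end{corollary}
\begin{proof}
A point feasible for $s$ is feasible for $R$. If $(\theta,\tau,\xi)$ is feasible for $R$, then $(\theta,\gamma\tau,\xi)$ is feasible for $s$. This proves the first claim.

The second follows the argument of \cite[Lemma~1 and Theorem~1]{PC}. The feasible set is a polyhedron, so the least-norm optimizer exists and is unique. Take as the decision $(\theta^\star,\tau^\star)$ together with the number of violating trajectories. It does not depend on the order of the samples. It is unchanged by adding samples whose constraints hold with zero slack. It changes if any other sample is added, since either $(\theta^\star,\tau^\star)$ changes or the count increases. These are the consistency conditions of \cite[Property~1]{GC}. By \cite[Theorem~4]{GC}, with confidence $1-\beta_y$, a new sample violates its unrelaxed constraints with probability at most $\overline\epsilon_N(q_N,\beta_y)$. If those constraints hold and the noise stays in the sets $\mathcal V_k$, then $x(k)\in\Xh_k$, and Proposition~\ref{prop:diam} gives the diameter bound. A union bound finishes the proof.
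\end{proof}

With the surrogate of Theorem~\ref{thm:upper}, the program has $O(n_y)$ inequalities per sample and time step, as in \cite{PC}. The next result transfers the lower bound to the certified thresholds.

\begin{corollary}\label{cor:lower}
Let $L\ge n\ge n_0$, and let $s$ be an LP surrogate of size $L$ for $C^{(n)}$. There are a noise-free system with this sensor matrix and a number $\Delta>0$ with two properties. Some output boxes give state sets of diameter $\Delta$ that always contain the state. For any data, every feasible point of \eqref{eq:program} whose state sets exclude the state trajectory with probability below $1/2$ has $\tau_k\ge\frac15n^{c/\log\log(2L)}\Delta$ for all $k$.
\end{corollary}
\begin{proof}
Since $R$ is monotone, $\bar s(a):=\min_{a'\ge a}s(a')$ is an LP surrogate of size $L+n\le2L$. Let $a$ be the vector that Theorem~\ref{thm:lower} gives for $\bar s$. Take $\mathcal X=\R^n$, $u\equiv0$, $\mathcal V_k=\{0\}$ and $x(k+1)=x(k)$, with $x(0)=\pm Ga$ equally likely. The box $[-a,a]$ gives a state set of diameter $\Delta:=2R(a)$ that contains both states. An exclusion probability below $1/2$ forces every output box to contain $a$ and $-a$. Its half-widths are then at least $a$, so $\tau_k\ge2\bar s(a)$.
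\end{proof}

Corollary~\ref{cor:lower} concerns the thresholds produced by the LP. It does not prevent one from evaluating $s_{\rm sdp}$ on a box after that box has been learned.

\section{Illustrative Example}

For a diagonal sensor matrix, the columns $g_i$ are orthogonal and $\lambda_1=1$. Formula \eqref{eq:sd} with $d=0$ then gives $s_0(a)=(\sum_i\omega_i^2a_i^2)^{1/2}=R(a)$. For the matrix $C=\diag(1,0.14)$ used in \cite{PC} and $a=(1,0.14)$, the noise-free diameter is $2\sqrt2=2s_0(a)$, whereas $2s_{\rm lin}(a)=4$. For a general $C$, one can choose the $d$ that minimizes $\frac\pi2\sqrt d+\lambda_{d+1}$ before seeing any data. The obstruction in Theorem~\ref{thm:lower} requires nonorthogonal columns in high dimension. Its proof gives a very small $c$, so it is an asymptotic statement.

\section{Concluding Remarks}

For invertible sensor matrices, the worst-case gap of the diameter surrogate can be reduced from $\sqrt n$ to $2n^{1/6}$ without changing the order of the size of the LP. No LP or SOCP of quasi-polynomial size reduces it below $n^{\Omega(1/\log\log n)}$, while semidefinite constraints reach a constant. These two LP bounds do not match, and we do not know whether polynomial size permits a gap of $n^{o(1)}$. For redundant sensors and surrogates that read polynomially many sums in $n_x$, the optimal exponent relative to the enclosing zonotope is $1/4$. Whether this lower bound persists with polynomially many sensors is also open.

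\end{document}
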